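# When Is the Unified Transfer Lasso Minimax? A Sharp Threshold in the Number of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified transfer learning model estimates a sparse target coefficient and its contrasts with $K$ sources by one Lasso fit on a stacked design. When the target sample is small, the known optimal procedures add a second step or extra constraints. This paper determines when tuning alone makes the single fit minimax at all transferring levels. For Gaussian designs with $p$ variables, sparsity $s$ and total sample size $n$, the answer changes at
$$K^*=\lim\frac{\log(p/s)}{\log(p/n)}.$$
If $K>K^*$, an explicit tuning is minimax. If $K<K^*$, every deterministic tuning loses a power of $p$. One source is therefore never enough, but the same source cut into several pieces is. Every minimax tuning nearly interpolates the source data, and it reports order $n/\log p$ or more variables as nontransferable even when all populations are identical. With enough sources, the single fit also tolerates a fraction of arbitrary sources without source detection.

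## 1 Introduction

Transfer learning uses large samples from related populations to estimate a model for which few observations exist. The sources should determine the coefficients that they share with the target, and the target should be able to overrule them elsewhere. These requirements pull in different directions. A penalty large enough to suppress the noise in the sources is too large for a small target sample to overcome. Most methods therefore meet the two requirements in separate steps. This paper asks whether one penalized regression can meet both.

### 1.1 One-step and two-step transfer learning models

Consider the linear models
$$y_k=X_k\beta_k+\epsilon_k,\qquad X_k\in\mathbb R^{n_k\times p},\qquad k=0,\dots,K,$$
where $k=0$ is the target. Write $\delta_k=\beta_k-\beta_0$ and $n=\sum_{k=0}^Kn_k$. Bastani (2021), Li, Cai and Li (2022) and Tian and Feng (2023) first fit the source or pooled data and then correct the fit on the target. Li, Cai and Li also give the minimax rate.

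Liu (2023) proposes UTrans, which estimates $\beta_0,\delta_1,\dots,\delta_K$ in one regression and reads the transferable variables from the zeros of the estimated contrasts. Related stacked designs appear in Gross and Tibshirani (2016) and Ollier and Viallon (2017). The curvature constant in Liu's analysis is proportional to $n_0/n$. As He et al. (2024) note, that analysis concerns target and source samples of comparable size.

For $n_0\ll n$, the closest work is TransFusion (He et al., 2024). It uses the same criterion, with weighted penalties at the noise level of the sources, and averages the fitted coefficients. The error bound for this average contains a bias term. TransFusion reaches the minimax rate through a second Lasso on the target, and both its tuning and the decision to take this step depend on the size of the contrasts. The fused bound of Lim and Kolar (2026) for multiple responses also contains a bias term. Li, Zhang, Cai and Li (2024) instead add constraints to a joint fit. To our knowledge, it was not known whether some other tuning makes these additions unnecessary.

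Our contributions are as follows.

1. We locate the number of sources above which the unified Lasso can be tuned to be minimax. The negative half covers all $K+1$ penalty levels.
2. Above this threshold, we prove a variable-by-variable oracle inequality for the single fit. The tuning does not depend on the size of the contrasts.
3. We show that optimal estimation is incompatible with reading transferable variables from the zeros of the contrasts. We also give a condition under which source detection is unnecessary.

Several ingredients have precedents. Absorbing noise in an auxiliary $\ell_1$-penalized dictionary is the idea of the noise collector (Moscoso et al., 2020) and Lasso-Zero (Descloux and Sardy, 2021). Here the dictionary is the design itself, so it is not independent of the columns being selected. Intersecting supports across resampled fits appears in Bach (2008). Zhang, Wainwright and Jordan (2017) prove lower bounds over all separable penalties for a specially constructed design. Technical precedents are credited in the appendix.

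## 2 Tuning the Unified Model

**Notations:** The $j$-th column of $X_k$ is $x_{kj}$. The vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere, and $v_{-j}$ is $v$ with coordinate $j$ set to zero. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $c\le a/b\le C$. Limits are taken as $p\to\infty$.

### 2.1 The estimator and its benchmark

For penalties $\lambda_0,\dots,\lambda_K>0$, the unified Lasso $(\hat\beta_0,\hat\delta_1,\dots,\hat\delta_K)$ minimizes
$$\frac12\|y_0-X_0b\|_2^2+\frac12\sum_{k=1}^K\|y_k-X_k(b+d_k)\|_2^2+\lambda_0\|b\|_1+\sum_{k=1}^K\lambda_k\|d_k\|_1. \tag{1}$$
We do not divide the loss by $n$. On this scale, Liu (2023) takes $\lambda_0=\dots=\lambda_K\asymp\sqrt{n\log p}$. Let $\mathcal E$ be the largest value of $\|\hat\beta_0-\beta_0\|_2^2$ over the minimizers of (1).

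We use Liu's parameter space. For a fixed $C_0\ge1$, it is
$$\Theta(s,h)=\Big\{\|\beta_0\|_0\le s,\ \ \max_k\|\delta_k\|_0\le C_0s,\ \ \max_k\|\delta_k\|_1\le h\Big\}.$$
The benchmark is the rate of Li, Cai and Li (2022),
$$\psi(h)=\frac{s\log p}{n}+\min\Big\{h^2,\ h\sqrt{\frac{\log p}{n_0}},\ \frac{s\log p}{n_0}\Big\}.$$

This rate remains a minimax lower bound on $\Theta(s,h)$, by the usual Fano argument for sparse regression (Raskutti et al., 2011). The first term comes from the subfamily with all $\beta_k$ equal. The second comes from the subfamily with $\beta_1=\dots=\beta_K=0$, $\|\beta_0\|_0\le s$ and $\|\beta_0\|_1\le h$.

### 2.2 Theoretical properties

We impose the following conditions.

- **C1.** The samples are independent. The rows of $X_k$ are i.i.d. $N(0,\Sigma_k)$, and $\epsilon_k\sim N(0,I)$ is independent of $X_k$.
- **C2.** Each $\Sigma_k$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, for a constant $\kappa\ge1$. For $k\ge1$, also $\|\Sigma_k\|_\infty\le\kappa$ and $\|(\Sigma_{k,JJ})^{-1}\|_\infty\le\kappa$ for every index set $J$.
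- **C3.** $K$ is fixed and $n_k\asymp n$ for $k\ge1$. For constants $0<\zeta<\alpha_0<\alpha<1$,
$$s=p^{\zeta+o(1)},\qquad n_0=p^{\alpha_0+o(1)},\qquad n=p^{\alpha+o(1)}.$$

The covariances are unknown and may all differ. Condition C2 holds for uniformly diagonally dominant matrices. It also holds for $\Sigma_{ij}=\varrho^{|i-j|}$, whose principal submatrices have tridiagonal inverses. Condition C3 says that the target sample is small and that the pooled sample is still high-dimensional.

A *tuning* is a deterministic sequence of penalty vectors, which may depend on $p$, $s$, $\kappa$ and the sample sizes. We call it *minimax* if, for some $C$,
$$P\{\mathcal E>C\psi(h)\}\to0$$
uniformly over $h\ge0$, over $\Theta(s,h)$ and over the covariances in C2. Put
$$K^*=\frac{1-\zeta}{1-\alpha}.$$

**Theorem 1 (Threshold in the number of sources).** *Assume C1–C3.*

*(i) If $K>K^*$, a minimax tuning exists.*

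*(ii) If $K<K^*$, there is $c>0$ with the following property. For all large $p$ and every penalty vector, there are $h\le s/\sqrt{n_0}$ and a point of $\Theta(s,h)$, with all $\Sigma_k=I$, at which*
$$P\{\mathcal E\ge p^c\psi(h)\}\ge c.$$

We note three consequences. First, $K^*>1$, so one source never suffices. Two suffice when $n^2/p$ is polynomially smaller than $s$. Second, the failure in (ii) occurs at transferring levels where transfer is useful. Third, cutting each source into a fixed number of equal pieces preserves C1–C3 and increases $K$. For example, $s=p^{0.3}$ and $n=p^{0.8}$ give $K^*=3.5$. A single source then admits no minimax tuning, while the same observations entered as four sources do.

The next theorem gives the tuning.

**Theorem 2 (Oracle inequality).** *Assume C1–C3. Fix a number $w$ with*
$$\sqrt{KK^*}<w<K.$$
*Let $\lambda_1=\dots=\lambda_K=c_1\sqrt{n_0\log p}$ and $\lambda_0=w\lambda_1$, where $c_1$ is a sufficiently large constant. With probability tending to one, uniformly over $h$ and $\Theta(s,h)$, every minimizer of (1) satisfies*
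$$\|\hat\beta_0-\beta_0\|_2^2\le C\frac{s\log p}{n}+C\sum_{j=1}^p\min\Big\{\max_k\delta_{kj}^2,\ \frac{\log p}{n_0}\Big\}, \tag{2}$$
$$\|\hat\beta_0\|_0\le Cs,\qquad \max_k\|\hat\beta_0+\hat\delta_k-\beta_k\|_\infty\le C\sqrt{\frac{\log p}{n}}. \tag{3}$$

In (2), an active variable shared by all populations costs $\log p/n$. Any other variable costs at most $\log p/n_0$, however large its contrast is.

The penalties are at the noise level of the *target*, far below that of the sources. Each contrast therefore fits almost all the noise in its source. To do so it uses about $n$ of the $p$ variables, chosen nearly independently across sources. When $w$ is close to $K$, moving a variable into $\hat\beta_0$ saves penalty only if all $K$ sources use it. About $p(n/p)^K$ noise variables pass this test, and this number falls below $s$ at $K=K^*$.

To treat arbitrary penalties with $\lambda_0<\sum_{k\ge1}\lambda_k$, define
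$$\Gamma=\min\Big\{\sum_{k=1}^K\theta_k^2:\ \theta\in[0,1]^K,\ \sum_{k=1}^K\lambda_k\theta_k\ge\lambda_0\Big\},\qquad \nu=1-(1-\alpha)\Gamma .$$

**Theorem 3 (Lower bounds for all penalties).** *Assume C1 and C3, with all $\Sigma_k=I$. Fix $\eta>0$ and $0<\gamma\le\min\{\zeta,\alpha_0-\zeta,\alpha-\alpha_0\}/7$. The following hold for all large $p$, uniformly in the penalties.*

*(a) Suppose $\lambda_0\ge\sum_{k\ge1}\lambda_k$. At some point of $\Theta(s,0)$,*
$$P(\mathcal E\ge cs/n_0)\ge c.$$

*(b) Suppose $\lambda_0<\sum_{k\ge1}\lambda_k$, $\max_{k\ge1}\lambda_k\le\sqrt n$ and $\nu\ge\zeta$. At $\beta_0=\dots=\beta_K=0$,*
$$P\big(\mathcal E\ge p^{-\eta}\min\{1,p^\nu/n\}\big)\ge c.$$

*(c) Suppose $\max_{k\ge1}\lambda_k\ge\sqrt n$ and $2p^\gamma\le h\sqrt{n_0}\le s$. At some point of $\Theta(s,h)$,*
$$P\big(\mathcal E\ge p^\gamma h/(4\sqrt{n_0})\big)\ge1-o(1).$$

The three cases are different failures. In (a), the sources cannot hold a shared coefficient in place against the target noise. In (b), source noise enters $\hat\beta_0$. In (c), the target cannot overrule the sources.

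Equal source penalties give $\Gamma=w^2/K$. Both endpoints of the interval for $w$ in Theorem 2 are therefore sharp. The customary weights lie outside this interval for every $K$, and knowing $h$ does not repair them.

**Corollary 4 (Customary weights).** *Assume C1 and C3, with all $\Sigma_k=I$. Suppose that $\lambda_k=\lambda_0$ for all $k\ge1$, as in UTrans, or that $\lambda_k=\lambda_0\sqrt{n_k/n}$ for all $k\ge1$, which corresponds to standardizing the stacked design. Let $h=p^\chi/\sqrt{n_0}$ with*
$$\max\{0,\zeta+\alpha_0-\alpha\}<\chi<\zeta .$$
*Then, for all large $p$ and every $\lambda_0$, some point of $\Theta(s,h)$ has $P\{\mathcal E\ge p^c\psi(h)\}\ge c$.*

## 3 Transferable Variables and Nontransferable Sources

UTrans declares variable $j$ transferable from source $k$ when $\hat\delta_{kj}=0$. This rule cannot be combined with optimal estimation.

**Theorem 5 (Minimax tunings overfit the sources).** *Assume C1–C3 and use any minimax tuning. At every point of $\Theta(s,0)$, with probability tending to one, every minimizer satisfies, for all $k\ge1$,*
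$$\frac1{n_k}\|y_k-X_k(\hat\beta_0+\hat\delta_k)\|_2^2\le\frac C{\log p},\qquad \|\hat\delta_k\|_0\ge\frac{cn}{\log p}.$$

On $\Theta(s,0)$ all variables are transferable, so each nonzero contrast is a false report. Their number exceeds $s$ by a power of $p$. Under the tuning of Theorem 2, most of these contrasts are small. By (3), thresholding them at $C\sqrt{\log p/n}$ leaves $O(s)$ reported variables.

Small penalties also limit the influence of each source. This can replace source detection.

**Theorem 6 (Unknown transferring set).** *Let $\mathcal A$ be an unknown set of $K_1$ sources, and let $K_2=K-K_1$. Suppose that the target and the sources in $\mathcal A$ satisfy C1–C3, with $n$ their total size, and that their coefficients lie in $\Theta(s,h)$. Let the other data sets be arbitrary but independent of them. If*
$$K_2+\sqrt{K_1K^*}<w<K_1-K_2,$$
*then the penalties of Theorem 2, with this $w$, give (2) and (3) with maxima over $k\in\mathcal A$.*

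For instance, if $K\ge12K^*$, the choice $w=K/2$ tolerates any fifth of the sources being arbitrary. No separation between transferable and nontransferable sources is required. Robust aggregation of debiased estimators gives related protection in several stages (Maity, Sun and Banerjee, 2022). Here it comes from the single fit.

## 4 Broader Impact

The usual rule for the Lasso sets each penalty above the noise level of its own block. For the unified model with a small target, this rule loses a power of $p$. The optimal fit overfits the sources and relies on their agreement to remove the noise.

The results have several limits.

- The case $K=K^*$ is left open, and we report no finite-sample experiments.
- The lower bounds concern criterion (1) with deterministic penalties. They do not cover cross-validation, nonconvex penalties or reweighted losses.
- The upper bounds assume more than those of He et al. (2024), who allow sub-Gaussian designs, dense contrasts and growing $K$.
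- Gaussianity is used in an essential way. The behavior of $\ell_1$ interpolation is known to depend on the design distribution (Barzilai and Shamir, 2026).

## Appendix: Technical proofs

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-A})$, where $A$ can be made as large as needed by enlarging the constants in the event. We intersect polynomially many such events without comment. The $o(\cdot)$ terms inside events are deterministic bounds, uniform in the indices and the penalties. For vectors they refer to the Euclidean norm, and $o_\infty(1)$ refers to the maximum norm. A statement proved for every fixed $\eta>0$ yields an $o(1)$ statement by letting $\eta\to0$ slowly.

Put
$$\tau=\sqrt{2(1-\alpha)\log p},\qquad t=\sqrt{\log p/n},\qquad \Delta=\hat\beta_0-\beta_0.$$
When treating one sample, we drop the index $k$ and write $m=n_k$. We set $\bar\epsilon=\epsilon/\|\epsilon\|_2$ and $z=X^\top\bar\epsilon\sim N(0,\Sigma)$. Standard tail bounds show that w.o.p. $\|z\|_\infty\le C\tau$, and that $\|\epsilon\|_2$ and all $\|x_j\|_2$ equal $(1+o(1))\sqrt m$.

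### A.1 Lemmas

**Lemma 1** (Raskutti et al., 2010; Agarwal et al., 2012). *For each sample, w.o.p. and for all $v\in\mathbb R^p$,*
$$c\sqrt m\|v\|_2-C\sqrt{\log p}\,\|v\|_1\le\|Xv\|_2\le C\sqrt m\|v\|_2+C\sqrt{\log p}\,\|v\|_1 .$$

Since $s\log p=o(n_0)$, it follows that
$$\|Xv\|_2^2\le C(m+\|v\|_0\log p)\|v\|_2^2\quad\text{for all }v, \tag{4}$$
$$\|Xv\|_2^2\asymp m\|v\|_2^2\quad\text{if }\|v\|_1\le C\sqrt s\|v\|_2. \tag{5}$$

Part (a) of the next lemma is the $\ell_1$ quotient property (Wojtaszczyk, 2010) with a sharp constant. The level $\tau$ also governs minimum $\ell_1$-norm interpolation (Wang, Donhauser and Yang, 2022).

**Lemma 2 (The residual points along the noise).** *For a source sample, the following hold w.o.p.*

*(a) $\|X^\top u\|_\infty\ge(1-o(1))\tau\|u\|_2$ for all $u\in\mathbb R^m$.*

*(b) Consider any $\lambda>0$, any $f$ with $\|f\|_2\le\sqrt m/\log p$, and any $\delta$ with $\|\delta\|_0\le C_0s$, such that $\delta=0$ or $\lambda\le\tau\sqrt m$. The residual $r$ of the Lasso with penalty $\lambda$ and response $X\delta+\epsilon+f$ satisfies*
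$$r=\rho\bar\epsilon+o(\rho),\qquad\rho=\min\{\lambda/\tau,\sqrt m\}.$$

*Proof.* Let $S_x$ be coordinatewise soft thresholding at level $x\tau$. For $g\sim N(0,\Sigma)$,
$$E\|S_x(g)\|_2^2=p^{1-(1-\alpha)x^2+o(1)}.$$
Fix $\eta\in(0,1)$. This expectation is at least $mp^c$ for $x=1-\eta$ and at most $mp^{-c}$ for $x=1+\eta$. Also, $\|S_x(g)\|_2$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector.

(a) For a fixed unit vector $u$, Gaussian concentration gives $\|S_{1-\eta}(X^\top u)\|_2\ge1$ except with probability $\exp(-c'mp^c)$. Take a union bound over a $1/p$-net of the sphere, of size at most $(3p)^m$. Since $\|X\|_{\rm op}\le C\sqrt p$ w.o.p., we obtain $S_{1-\eta}(X^\top u)\ne0$ for every unit $u$.

(b) We first construct a dual vector. Let $T$ be the support of $\delta$, and let $d$ solve $Xd=\bar\epsilon$. Lemma 1 gives $\|d\|_2\le C(1+\tau\|d\|_1)/\sqrt m$. Concentration gives $\|S_{1+\eta}(z)\|_2=o(\sqrt m)$. Hence
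$$1=z^\top d\le(1+\eta)\tau\|d\|_1+\|S_{1+\eta}(z)\|_2\|d\|_2\le(1+\eta+o(1))\tau\|d\|_1+o(1).$$
Thus $\tau\|d\|_1\ge1-o(1)$. It follows that
$$\|d_T\|_1\le C\sqrt s\|d\|_2\le C\tau\sqrt{s/m}\,\|d\|_1=o(\|d\|_1).$$
Therefore
$$\min\big\{\|d_{T^c}\|_1+\operatorname{sign}(\delta)^\top d:\ Xd=\bar\epsilon\big\}\ge(1-o(1))/\tau .$$
By linear programming duality, there is $u^*$ with
$$\|X^\top u^*\|_\infty\le1,\qquad(X^\top u^*)_T=\operatorname{sign}(\delta),\qquad\bar\epsilon^\top u^*\ge(1-o(1))/\tau.$$
Part (a) gives $\|u^*\|_2\le(1+o(1))/\tau$, so $\tau u^*=\bar\epsilon+o(1)$.

The Lasso residual is the projection of the response onto $\{u:\|X^\top u\|_\infty\le\lambda\}$. If $\lambda>\tau\sqrt m$ and $\delta=0$, this set contains $\tau\sqrt m\,u^*$. That point is within $o(\sqrt m)$ of the response, which proves the claim in this case.

If $\lambda\le\tau\sqrt m$, then $\|r\|_2\le(1+o(1))\rho$ by (a). The projection inequality gives
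$$\langle X\delta+\epsilon+f-r,\ \lambda u^*-r\rangle\le0.$$
The term $\langle X\delta,\lambda u^*-r\rangle=\lambda\|\delta\|_1-\delta^\top X^\top r$ is nonnegative. Dropping it leaves
$$\langle\sqrt m\,\bar\epsilon-r,\ \rho\bar\epsilon-r\rangle\le o(\rho\sqrt m).$$
With $x=\|r-\rho\bar\epsilon\|_2^2$, the left side equals $x+(\sqrt m-\rho)(\rho-\bar\epsilon^\top r)$. The bound on $\|r\|_2$ gives $\rho-\bar\epsilon^\top r\ge x/(2\rho)-o(\rho)$. Hence $x\sqrt m/(2\rho)\le o(\rho\sqrt m)$, that is, $x=o(\rho^2)$. $\blacksquare$

The next identity is a counterpart, for nearly interpolating fits, of degrees-of-freedom adjusted debiasing (Bellec and Zhang, 2022) and of the fixed-design description of the Lasso (Celentano, Montanari and Wei, 2023). Bellec and Zhang also use a Gaussian rotation. Ours mixes a column with the noise.

**Lemma 3 (Score identity).** *Consider a source sample, and let $1\le\lambda\le\sqrt m$ and $\rho=\lambda/\tau$. Let $F$ be convex, coercive, $\lambda$-Lipschitz for the $\ell_1$ norm, and independent of $(X,\epsilon)$. The following holds w.o.p. If $\hat e$ minimizes*
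$$\tfrac12\|\epsilon-Xe\|_2^2+F(e),$$
*with $\|\hat e\|_1\le p$ and $\hat r:=\epsilon-X\hat e=\rho\bar\epsilon+o(\rho)$, then*
$$X^\top\hat r/\lambda=(z-\sqrt m\,\Sigma\hat e)/\tau+o_\infty(1).$$

*Proof.* Fix $j$ and let $\sigma_j$ be the $j$-th column of $\Sigma$. Write $X=x_j\sigma_j^\top+X'$, where $X'$ is independent of $x_j$. For fixed $a$, the vectors
$$v_a=\epsilon-ax_j,\qquad v_a^\perp=x_j+a\epsilon$$
are independent, each with law $N(0,(1+a^2)I)$.

On the hyperplane $\sigma_j^\top e=a$, the objective is $\frac12\|v_a-X'e\|_2^2+F(e)$. The residual $r_a$ of this restricted problem is unique and is independent of $v_a^\perp$. Hence, w.o.p.,
$$|\langle v_a^\perp,r_a-\mu v_a\rangle|\le C\tau\sqrt{1+a^2}\,\|r_a-\mu v_a\|_2,\qquad\mu\in\{0,\rho/\sqrt m\}. \tag{6}$$
This holds simultaneously for all $j$ and all $a$ in a grid of mesh $p^{-N}$ in $[-p,p]$, where $N$ is a large constant.

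Let $\hat a=\sigma_j^\top\hat e\in[-p,p]$, and let $a$ be the nearest grid point. Adding $a-\hat a$ to $\hat e_j$ gives a point of the hyperplane. The Lipschitz property of $F$ implies $|x_j^\top\hat r|\le\lambda$. Strong convexity of the objective in the fitted values then gives
$$\tfrac12\|r_a-\hat r\|_2^2\le2\lambda|a-\hat a|+\tfrac12\|x_j\|_2^2|a-\hat a|^2.$$
All other quantities in (6) are bounded by a fixed power of $p$. For large $N$, (6) therefore holds with $(a,r_a)$ replaced by $(\hat a,\hat r)$, up to an additive error $1/p$.

Take $\mu=0$. Since $|x_j^\top\hat r|\le\rho\tau$ and $\epsilon^\top\hat r=(1+o(1))\rho\sqrt m$, we get $|\hat a|\sqrt m\le C\tau(1+|\hat a|)$. Hence $|\hat a|\sqrt m\le C\tau$.

Now take $\mu=\rho/\sqrt m$. The vector $q=\hat r-\mu v_{\hat a}$ has norm $o(\rho)$, so
$$x_j^\top q=\langle v_{\hat a}^\perp,q\rangle-\hat a\,\epsilon^\top q=o(\rho\tau).$$
Thus $x_j^\top\hat r=\mu x_j^\top(\epsilon-\hat ax_j)+o(\lambda)=\rho(z_j-\hat a\sqrt m)+o(\lambda)$. $\blacksquare$

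**Lemma 4 (The population score).** *For a source covariance $\Sigma$, define*
$$D(v)=\arg\min_d\big\{\tfrac12d^\top\Sigma d-v^\top d+\|d\|_1\big\},\qquad\Pi(v)=v-\Sigma D(v).$$
*The map $\Pi$ is odd and takes values in $[-1,1]^p$. With $\pi=\Pi(v)-\Pi(v')$:*

*(a) $\pi^\top\Sigma^{-1}(v-v')\ge\pi^\top\Sigma^{-1}\pi$.*

*(b) $\|\pi\|_\infty\le\|\Sigma^{-1/2}(v-v')\|_2$.*

*(c) $\|\pi\|_\infty\le(1+\kappa^2)\|v-v'\|_\infty$.*

*(d) If $v-v'=\Sigma u$, then $\|\pi\|_2^2\le4\kappa^2\|u\|_0$.*

*Proof.* The optimality condition is $\Pi(v)\in\partial\|D(v)\|_1$. Monotonicity of the subdifferential gives, for every $j$,
$$0\le\pi_j\{D(v)-D(v')\}_j=\pi_j\{\Sigma^{-1}(v-v'-\pi)\}_j. \tag{7}$$
Summing proves (a). Part (b) follows from (a), Cauchy–Schwarz and $|\pi_j|\le\|\Sigma^{-1/2}\pi\|_2$, which uses $\Sigma_{jj}=1$.

The map $D$ is continuous and piecewise affine. On a piece with support $J$, its Jacobian is $\Sigma_{JJ}^{-1}$ padded with zeros. Integrating along a segment and using C2 proves (c).

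For (d), inequality (7) gives $\pi_j(\Sigma^{-1}\pi)_j\le0$ when $u_j=0$. Every other such term is at most $4\kappa$ by C2. Hence $\|\pi\|_2^2/\kappa\le\pi^\top\Sigma^{-1}\pi\le4\kappa\|u\|_0$. $\blacksquare$

### A.2 Upper bounds

**Proof of Theorems 2 and 6**

Theorem 2 is the case $K_2=0$ of Theorem 6. Write
$$\lambda=\lambda_1,\qquad\bar w=w-K_2,\qquad\bar\delta_j=\max_{k\in\mathcal A}|\delta_{kj}|.$$
Fix $\eta>0$ such that
$$\bar w-5\eta>\sqrt{K_1K^*},\qquad w+K_2+3\eta\le K_1. \tag{8}$$
Choose $c_1$ so large that $\|X_0^\top\epsilon_0\|_\infty\le\eta\lambda$ with probability tending to one.

*Step 1: few variables receive a large total score.* For $k\in\mathcal A$, let $\Pi_k$ be the map of Lemma 4 and $t_k=\tau/\sqrt{n_k}\asymp t$. Define
$$G^0=\sum_{k\in\mathcal A}\Pi_k(z_k/\tau),\qquad G(u)=\sum_{k\in\mathcal A}\Pi_k\big(z_k/\tau+\Sigma_k(\delta_k-u)/t_k\big).$$
By Lemma 4(b), $G^0_j$ is an odd, $(\sqrt{K_1}/\tau)$-Lipschitz function of a standard Gaussian vector. By (8),
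$$P(|G^0_j|>\bar w-5\eta)\le2p^{-(1-\alpha)(\bar w-5\eta)^2/K_1}=o(s/p).$$
Markov's inequality shows that, with probability tending to one, at most $s$ coordinates exceed this level. On that event, Lemma 4(d) gives, for all $u$,
$$|B(u)|\le C(s+\|u\|_0),\qquad B(u):=\{j:|G(u)_j|>\bar w-4\eta\}. \tag{9}$$
Lemma 4(a) also gives
$$\langle G(u)-G(u'),u'-u\rangle\ge ct\,\|G(u)-G(u')\|_2^2. \tag{10}$$

*Step 2: the source scores.* For now, minimize (1) under the extra constraint $b-\beta_0\in\mathcal C$, where
$$\mathcal C=\{u:\|u\|_2\le(\log p)^{-2},\ \|u\|_1\le\sqrt{n_0}\}.$$
Take any minimizer, with residuals $\hat r_k$. For $k\ge1$, let $g_k=X_k^\top\hat r_k/\lambda\in\partial\|\hat\delta_k\|_1$.

Fix $k\in\mathcal A$ and put $\hat e_k=\Delta+\hat\delta_k-\delta_k$. The vector $\hat\delta_k$ is a Lasso solution for the response $X_k\delta_k+\epsilon_k-X_k\Delta$. Lemma 1 gives $\|X_k\Delta\|_2\le\sqrt{n_k}/\log p$. By Lemma 2, $\hat r_k=(\lambda/\tau)(\bar\epsilon_k+o(1))$.

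We next check that $\|\hat e_k\|_1\le p$. With $T_k$ the support of $\delta_k$,
$$\|\hat e_k\|_1-2\|(\hat e_k)_{T_k}\|_1-2\|\Delta\|_1\le g_k^\top\hat e_k=\hat r_k^\top(\epsilon_k-\hat r_k)/\lambda\le Cn .$$
Since $\|X_k\hat e_k\|_2\le C\sqrt n$, Lemma 1 gives $\|(\hat e_k)_{T_k}\|_1\le C\sqrt s+o(1)\|\hat e_k\|_1$. So $\|\hat e_k\|_1\le Cn\le p$.

Substitute $d_k=\beta_k+e-b$ in (1). Let $F(e)$ be the constrained minimum, over $b$ and the other contrasts, of all terms except the $k$-th loss. This $F$ satisfies the conditions of Lemma 3. Hence
$$g_k=z_k/\tau-\Sigma_k\hat e_k/t_k+o_\infty(1). \tag{11}$$
Since $\|\Sigma_k^{-1}\|_\infty\le\kappa$, there is a constant $M$ with
$$\|\hat e_k\|_\infty\le Mt. \tag{12}$$
Equation (11) and $g_k\in\partial\|\hat\delta_k/t_k\|_1$ form the optimality condition in Lemma 4. That is,
$$g_k=\Pi_k\big(z_k/\tau+\Sigma_k(\delta_k-\Delta)/t_k+o_\infty(1)\big).$$
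By Lemma 4(c), $\sum_{k\in\mathcal A}g_k=G(\Delta)+o_\infty(1)$. The other sources have $\|g_k\|_\infty\le1$. Therefore
$$\sum_{k=0}^KX_k^\top\hat r_k=-X_0^\top X_0\Delta+\lambda\{G(\Delta)+\omega\},\qquad\|\omega\|_\infty\le K_2+2\eta. \tag{13}$$

*Step 3: the constraint is inactive.* Let $T_0=\operatorname{supp}\beta_0\cup B(0)$, so that $|T_0|\le Cs$. Since $\beta_0$ is feasible, the first-order condition gives
$$\Big\langle\sum_{k=0}^KX_k^\top\hat r_k,\Delta\Big\rangle\ge\lambda_0(\|\hat\beta_0\|_1-\|\beta_0\|_1)\ge w\lambda(\|\Delta_{T_0^c}\|_1-\|\Delta_{T_0}\|_1).$$
By (10), $\langle G(\Delta),\Delta\rangle\le\langle G(0),\Delta\rangle$. Combining this with (13),
$$\|X_0\Delta\|_2^2+2\eta\lambda\|\Delta_{T_0^c}\|_1\le C\lambda\|\Delta_{T_0}\|_1.$$
Thus $\|\Delta\|_1\le C\sqrt s\|\Delta\|_2$, and (5) yields
$$\|\Delta\|_2^2\le Cs\log p/n_0,\qquad\|X_0\Delta\|_2^2\le Cs\log p. \tag{14}$$
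By C3, every constrained minimizer has $\Delta$ in the interior of $\mathcal C$. By convexity, the constrained and unconstrained problems have the same minimizers. In particular, the vector in (13) belongs to $w\lambda\,\partial\|\hat\beta_0\|_1$, and $\|X_0^\top X_0\Delta\|_\infty\le C\lambda$.

*Step 4: sparsity of $\hat\beta_0$.* Define
$$L=\{j:|\Delta_j|>Mt+\bar\delta_j\},\qquad V=\{j:|(X_0^\top X_0\Delta)_j|>\eta\lambda\}.$$
For $j\in L$ and $k\in\mathcal A$, (12) shows that $\hat\delta_{kj}=\hat e_{kj}+\delta_{kj}-\Delta_j$ has the sign of $-\Delta_j$. So $g_{kj}=-\operatorname{sign}(\Delta_j)$. The optimality condition for $\hat\beta_{0j}$ and (8) give
$$\operatorname{sign}(\Delta_j)(X_0^\top X_0\Delta)_j\le(\eta-K_1+K_2+w)\lambda\le-2\eta\lambda,\qquad j\in L. \tag{15}$$
Hence $L\subseteq V$. By (4) and (14),
$$|V|\eta^2\lambda^2\le C(n_0+|V|\log p)\,s\log p.$$
Since $s\log p=o(n_0)$, this gives $|V|\le Cs$.

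Let $T$ be the union of $V$, $\operatorname{supp}\beta_0$ and the sets $T_k$ for $k\in\mathcal A$. Let $N=\operatorname{supp}\hat\beta_0\setminus T$. Then $|T|\le Cs$ and $\Delta=\Delta_T+\Delta_N$.

For $j\in N$ we have $|\Delta_j|\le Mt$. The optimality condition and (13) also give $\operatorname{sign}(\Delta_j)G(\Delta)_j\ge\bar w-3\eta$. Consequently,
$$\operatorname{sign}(\Delta_j)\{G(\Delta_T)-G(\Delta)\}_j\le-\eta,\qquad j\in N\setminus B(\Delta_T).$$
Using this on both sides of (10), and then (9),
$$ct\eta^2|N\setminus B(\Delta_T)|\le\langle G(\Delta_T)-G(\Delta),\Delta_N\rangle\le2K_1Mt\,|B(\Delta_T)|\le Cst.$$
Thus $|N|\le Cs$. Together with (12), this proves (3).

*Step 5: the error bound.* Let $H=\{j:\bar\delta_j^2>\log p/n_0\}$ and $U=H\cup L$. By (15),
$$\langle X_0\Delta,X_0\Delta_U\rangle\le C\lambda\|\Delta_H\|_1\le C\lambda\sqrt{|H|}\,\|\Delta_U\|_2.$$
Both $\Delta_U$ and $\Delta_{U^c}$ are $O(s)$-sparse. So (5) gives
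$$\|\Delta_U\|_2\le C\|\Delta_{U^c}\|_2+C\sqrt{|H|\log p/n_0}.$$
By the definition of $L$,
$$\|\Delta_{U^c}\|_2^2\le Cst^2+2\sum_{j\notin H}\bar\delta_j^2.$$
These two bounds prove (2). $\blacksquare$

### A.3 Lower bounds

On the support of $\hat\beta_0$, the optimality condition reads $\sum_{k=0}^Kx_{kj}^\top\hat r_k=\pm\lambda_0$. Almost surely, no $n+1$ signed columns of the vertically stacked design lie on a common affine hyperplane of $\mathbb R^n$. Hence every minimizer has $\|\hat\beta_0\|_0\le n$. By (4), w.o.p.,
$$\|X_k\Delta_J\|_2^2\le Cn\log p\,\|\Delta\|_2^2\quad\text{for all }k\text{ and }J. \tag{16}$$

Now let all $\Sigma_k=I$. Fix $a>0$ and $R\in(0,\infty]$. The *$j$-th pinned problem* minimizes (1) subject to
$$b_j=a,\qquad\max_{0\le k\le K}\|X_k(b-\beta_0)_{-j}\|_2\le R.$$
Let $r_0,\dots,r_K$ be its residuals, which are unique. Put $P_{kj}=x_{kj}^\top r_k$ and $P_j=\sum_{k=0}^KP_{kj}$.

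**Lemma 5 (Pinned problems).** *There are standard normal variables $\xi_j$, each independent of the source data, such that the following hold w.o.p.*

*(a) Every minimizer of (1) either has $\|\Delta\|_2^2\ge cR^2/(n\log p)$, or satisfies, for all $j$,*
$$P_j<\lambda_0\Rightarrow\hat\beta_{0j}<a,\qquad P_j>\lambda_0\Rightarrow\hat\beta_{0j}>a.$$

*(b) $P_{0j}=A_j(\xi_j+\vartheta_j)$, where $0\le A_j\le2\sqrt{n_0}+R$ and $|\vartheta_j|\le2|a-\beta_{0j}|\sqrt{n_0}$.*

*(c) Suppose $\beta_1=\dots=\beta_K=0$, $a+\|\beta_0\|_2\le p^{-c}$ and $R\le\sqrt n/(\log p)^2$. For $k\ge1$, let $\rho_k=\min\{\lambda_k/\tau,\sqrt{n_k}\}$. Then $P_{kj}$ is the projection onto $[-\lambda_k,\lambda_k]$ of*
$$\rho_k\big\{z_{kj}-a\sqrt{n_k}+o(\tau+a\sqrt{n_k})\big\}.$$

*Proof.* (a) The value $\phi_j(a)$ of the pinned problem is convex in $a$. Moving only $b_j$ gives a smooth upper bound that touches $\phi_j$ at $a$. Hence $\phi_j'(a)=\lambda_0-P_j$. If the first alternative fails, (16) shows that the minimizer satisfies every radius constraint. Then $\hat\beta_{0j}$ minimizes $\phi_j$, and the implications follow.

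(b) Put $a'=a-\beta_{0j}$, $v=\epsilon_0-a'x_{0j}$ and $v^\perp=x_{0j}+a'\epsilon_0$. The pinned problem depends on $(x_{0j},\epsilon_0)$ only through $v$. So $v^\perp$ is independent of $r_0$ and the source data jointly. Define
$$A_j=\frac{\|r_0\|_2}{\sqrt{1+a'^2}},\qquad\xi_j=\frac{\langle v^\perp,r_0/\|r_0\|_2\rangle}{\sqrt{1+a'^2}},$$
using a fixed unit vector when $r_0=0$. The claim follows from
$$(1+a'^2)x_{0j}=v^\perp-a'v,\qquad\|v\|_2\le2\sqrt{(1+a'^2)n_0},\qquad\|r_0\|_2\le\|v\|_2+R.$$

(c) Add the constraint $d_{kj}=0$, and let $\tilde r_k$ be the resulting $k$-th residual. If $|x_{kj}^\top\tilde r_k|\le\lambda_k$, removing this constraint does not change the residuals. Otherwise, by convexity, the optimal $d_{kj}$ is nonzero and has the sign of $x_{kj}^\top\tilde r_k$. In both cases, $P_{kj}$ is the projection of $x_{kj}^\top\tilde r_k$ onto $[-\lambda_k,\lambda_k]$.

The vector $\tilde r_k$ is a Lasso residual for $X_k$ without column $j$. The response is $\epsilon_k+f$, with $f=-ax_{kj}-X_kb_{-j}$. Our assumptions and (5) give $\|f\|_2\le\sqrt{n_k}/\log p$. Put $v=\epsilon_k-ax_{kj}$. By Lemma 2(b),
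$$q=\tilde r_k-\rho_kv/\sqrt{n_k}$$
has norm $o(\rho_k)$. As in (b), $q$ is independent of $v^\perp=x_{kj}+a\epsilon_k$. Therefore
$$|x_{kj}^\top q|\le|\langle v^\perp,q\rangle|+a|v^\top q|\le C(\tau+a\sqrt{n_k})\|q\|_2.$$
Expanding $x_{kj}^\top v$ completes the proof. $\blacksquare$

**Proof of Theorem 3**

Let $c_0=P(\xi_1\ge2)$.

*Part (a).* First suppose $\lambda_0>\sum_{k\ge1}\lambda_k$. Take $a=n_0^{-1/2}$ and $R=\infty$. Let $\beta_0=\dots=\beta_K$ have its first $s$ entries equal to $2a$ and the rest equal to zero.

If $j\le s$ and $\xi_j\le-2$, Lemma 5(b) gives $P_{0j}\le0$. Since $|P_{kj}|\le\lambda_k$ for $k\ge1$, we get $P_j<\lambda_0$. Hence $|\Delta_j|>a$. The number of such $j$ is at most $s$ and has mean $c_0s$. It is therefore at least $c_0s/2$ with probability at least $c_0/2$, which proves the claim.

For equality, let $\lambda_0$ decrease to $\sum_{k\ge1}\lambda_k$ along a sequence. The bound just proved is uniform. By the reverse Fatou lemma, with probability at least $c$ it holds at infinitely many terms. The corresponding minimizers are bounded, and any limit point minimizes the limiting criterion. This is the only place where a lower bound uses the maximum over minimizers.

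*Part (b).* Take $a=n^{-1/2}$ and $R=\sqrt n/(\log p)^2$. Here $\rho_k=\lambda_k/\tau$. Let $\theta$ attain $\Gamma$, fix a small $\eta'>0$, and define
$$J_j=\{z_{kj}\ge(\theta_k+\eta')\tau\text{ for all }k\ge1\}.$$
These events are independent over $j$. Gaussian tail bounds and $\nu\ge\zeta$ give
$$\mu:=pP(J_1)\ge p^{\nu-4K\eta'}\ge1.$$
On $J_j$, Lemma 5(c) gives
$$\sum_{k\ge1}P_{kj}\ge\sum_{k\ge1}\lambda_k\min\{1,\theta_k+\eta'/2\}>\lambda_0.$$
If also $\xi_j\ge2$, then $P_{0j}\ge0$ and so $P_j>\lambda_0$.

Let $Z$ count the indices for which both events occur. Then $EZ=c_0\mu$. Since $Z\le\sum_j1_{J_j}$, we have $EZ^2\le2\mu^2$. The Paley–Zygmund inequality gives $P(Z\ge c_0\mu/2)\ge c_0^2/8$. By Lemma 5(a), with probability at least $c$,
$$\|\Delta\|_2^2\ge c\min\{\mu/n,(\log p)^{-5}\}.$$
Taking $\eta'$ small enough proves (b).

*Part (c).* Take
$$a=p^\gamma/\sqrt{n_0},\qquad R=\sqrt n\,p^{-2\gamma},\qquad\ell=\lfloor h/(2a)\rfloor.$$
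Then $1\le\ell\le s$ and $\ell\ge h/(4a)$. Let $\beta_1=\dots=\beta_K=0$. Let $\beta_0$ have its first $\ell$ entries equal to $2a$ and the rest equal to zero. This point belongs to $\Theta(s,h)$ and meets the conditions of Lemma 5(c).

Since $a\sqrt{n_k}/\tau\to\infty$, that lemma gives $P_{kj}\le-\min\{\lambda_k,\tau\sqrt{n_k}\}$ for every $k\ge1$. Hence $\sum_{k\ge1}P_{kj}\le-\sqrt n$. Lemma 5(b) gives, w.o.p.,
$$|P_{0j}|\le Cp^\gamma(\sqrt{n_0}+R)=o(\sqrt n).$$
So $P_j<\lambda_0$ for every $j\le\ell$. By Lemma 5(a),
$$\|\Delta\|_2^2\ge\min\{\ell a^2,\ cp^{-4\gamma}/\log p\}=\ell a^2\ge ha/4.$$
The equality uses $6\gamma<\alpha_0-\zeta$. $\blacksquare$

**Proof of Theorem 1**

If $K>K^*$, the interval for $w$ in Theorem 2 is nonempty. On $\Theta(s,h)$, the right side of (2) is at most $C\psi(h)$. This proves (i).

If $K<K^*$, then $\Gamma\le K$ gives $\nu\ge1-(1-\alpha)K>\zeta$. So every penalty vector falls under one of the cases of Theorem 3. In cases (a) and (b), with $\eta$ small, the lower bound exceeds $\psi(0)=s\log p/n$ by a fixed power of $p$. In case (c), take $h=s/\sqrt{n_0}$. The lower bound is $p^\gamma s/(4n_0)$, while $\psi(h)\le2s\log p/n_0$. $\blacksquare$

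**Proof of Corollary 4**

Here $\psi(h)=p^{\chi-\alpha_0+o(1)}$. Cases (a) and (c) of Theorem 3, with $\gamma<\chi$, each exceed this by a power of $p$. If neither case applies, then $K\ge2$.

For equal penalties, take $\theta_k=1/K$. For standardized penalties, take $\theta_k=\sqrt{nn_k}/(n-n_0)$, which is at most one for large $p$. Both choices are feasible and give $\Gamma\le1+o(1)$. Hence $\nu\ge\alpha-o(1)$, and case (b) gives $\mathcal E\ge p^{-2\eta}$ with probability at least $c$. Since $\chi<\alpha_0$, a small $\eta$ completes the proof. $\blacksquare$

**Proof of Theorem 5**

By Theorem 3(c) with $h=s/\sqrt{n_0}$, a minimax tuning has $\max_{k\ge1}\lambda_k<\sqrt n$ for all large $p$. Since $\|X_k^\top\hat r_k\|_\infty\le\lambda_k$, Lemma 2(a) gives $\|\hat r_k\|_2^2\le Cn/\log p$. This is the first claim.

On $\Theta(s,0)$, minimaxity and (16) give $\|X_k\Delta\|_2^2\le Cs(\log p)^2=o(n)$ with probability tending to one. Hence $\|\epsilon_k-X_k\hat\delta_k\|_2^2=o(n)$. The projection of $\epsilon_k$ onto the columns in $\operatorname{supp}\hat\delta_k$ therefore has squared norm $(1-o(1))n_k$.

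A chi-square tail bound and a union bound show that, w.o.p., the projection onto any set $J$ of columns has squared norm at most $C|J|\log p$. Thus $\|\hat\delta_k\|_0\ge cn/\log p$. $\blacksquare$
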